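\documentclass[a4paper,fleqn]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{hypos}{Hypotheses}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The price of not knowing the model in a class of planar $L^\infty$ control problems with an $L^1$ budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a class of planar Kolmogorov dynamics, Molina and Rapaport proved that the ``null-singular-null'' feedback gives the lowest peak of a coordinate $y$ under an $L^1$ budget $K$. The level of its singular arc depends on the model. We determine how closely this peak can be approached by a causal strategy that knows the mortality rate (normalized to $1$) but not the model. Suppose that the state is measured exactly and that the optimal peak may range from $y_0$ to $y_0e^\Lambda$. On the whole class, the infimum of the ratios that deterministic strategies can guarantee is $\exp(\min_{n\geq1}\max\{\Lambda/n,K(1-1/n)\})$. In particular, nothing beats a fixed worst-case ceiling when $K\geq2\Lambda$. For resource-consumer models with an unknown increasing growth law, the infimum is $1+K\Lambda/(1+K+\Lambda)$. Finally, let the yield be the only unknown, in a corresponding range of logarithmic width $\Lambda$, and let only $y$ be measured, with relative error $\delta$. We give an explicit equivalent of the best deterministic ratio as $\delta\to0$ and $K\to\infty$. If moreover $\delta K\to\infty$, it tends to $1$ if and only if $\delta\Lambda^2/K\to0$. This covers the SIR model with unknown population size.
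\end{abstract}

\section{Introduction}

Few optimal control problems with a maximum cost have an explicit solution. One of them is the minimization of the epidemic peak of the SIR model under an $L^1$ constraint on the control \cite{Automatica}. Its solution is the null-singular-null (NSN) strategy: let the infected population reach a level $\bar y$, hold it there until the budget is spent, then stop. With the help of a clock form, Molina and Rapaport \cite{MR} extended this result to a class of planar systems, which includes resource-consumer models with Monod or Contois growth. The structure of the solution is thus common to the whole class. The level $\bar y$ is not, and it depends on the dynamics in a region that the trajectory has not yet visited when the singular arc begins. One may then ask whether the synthesis of \cite{MR} can be improved into a single strategy that is nearly optimal on the whole class. The present work computes how far this is possible.

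The sensitivity of peak-minimizing controls to a wrong level or a wrong timing is discussed in \cite{Automatica,Morris}. The dual problem, which minimizes the budget under a prescribed ceiling \cite{Miclo,Avram,GR}, has been studied with uncertain SIR parameters by She et al.~\cite{She1,She2}. Baek et al.~\cite{Baek} showed that the population size of an uncontrolled stochastic SIR model cannot be estimated early. To our knowledge, no lower bound valid for all adaptive strategies is available for the budget-constrained problem. Our criterion is the competitive ratio of online optimization, where peak shaving with a battery \cite{BarNoy,Mo} is the closest problem. From that field we borrow the idea of interrupting an instance at an unknown moment, and exponential thresholds \cite{ElYaniv,Zhou}. Our setting differs in that the demand is not exogenous: the level of the state acts both on the rate at which the budget is spent and on the rate at which the model is learnt.

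\medskip

We work with the dynamics of \cite[Corollary 5.1]{MR},
\begin{equation}\label{sys}
\left\{\begin{array}{lll}
\dot x&=&-(1-u)\,\phi(x,y)\,x\\
\dot y&=&\big((1-u)\,\mu(x,y)-1\big)\,y
\end{array}\right.\qquad u\in[0,1],
\end{equation}
where the time unit is such that the mortality rate equals $1$. A measurable control is \emph{admissible} when
\begin{equation}\label{budget}
U(t):=\int_0^tu(\tau)\,d\tau\leq K,\qquad t\geq0 .
\end{equation}
For a model $M=(\phi,\mu)$, let $V(M)$ be the infimum of $\sup_ty(t)$ over admissible controls, from the initial condition $(x_0,y_0)$. This is the peak of the optimal NSN strategy. For a class $\mathcal M$ of models, we study
\begin{equation}\label{ratio}
\mathcal C(\mathcal M):=\inf_{\text{strategies}}\ \sup_{M\in\mathcal M}\ \frac{\sup_{t\geq0}y(t)}{V(M)},
\end{equation}
where a strategy knows $\mathcal M$ and the past measurements, but not $M$ (Definition \ref{defstrat}). We treat three degrees of ignorance.
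\begin{enumerate}
\item For all the dynamics \eqref{sys} that satisfy the hypotheses of \cite{MR} and $V\leq y_0e^\Lambda$, with exact measurements,
\[
\log\mathcal C=\min_{n\geq1}\max\Big\{\frac\Lambda n,\;K\Big(1-\frac1n\Big)\Big\}.
\]
This value is approached by a staircase of $n$ plateaus with equal budgets.
\item For resource-consumer models with an arbitrary increasing growth law, with exact measurements and $\sup V=y_0e^\Lambda$, one has $\mathcal C=1+K\Lambda/(1+K+\Lambda)$. Randomization does not lower this value.
\item Let the growth law be known, and let the yield lie in $[Y_0,Y_0e^\Lambda]$, where $Y_0$ is the largest yield for which $V=y_0$. If only $y$ is measured, up to a factor $e^{\pm\delta}$, then $\mathcal C$ is equivalent, as $\delta\to0$ and $K\to\infty$ and uniformly in $\Lambda$, to the root $c$ of
\[
\Lambda\Big(\sqrt{\frac{2\delta K}{Bc}}-1\Big)^{+}+\frac Kc=K .
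\]
Here $B$ is an explicit constant of the growth law. The two terms are the budgets spent on finding the yield and on holding the plateau.
\end{enumerate}
The first and third results are our main contributions. The second one adapts the classical online argument, and serves as a point of comparison. In contrast, one rule solves the dual problem with arbitrary accuracy for all models (Proposition \ref{propdual}). The two problems, which are equivalent when the model is known \cite{GR}, thus behave quite differently when it is not.

\medskip

Section \ref{secprel} contains the hypotheses and a comparison lemma. Section \ref{secceil} introduces the ceiling strategy. Sections \ref{secKol}, \ref{secgrowth} and \ref{secyield} prove the three results, and the last of them ends with the SIR and Monod models.

\section{Assumptions and preliminaries}\label{secprel}

Throughout, $x_0,y_0,K>0$ and $R>1$ are known. A \emph{model} is a pair $(\phi,\mu)$ with $\mu(x_0,y_0)=R$ that fulfills the following conditions, which are those of \cite[Corollary 5.1]{MR}.

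\begin{hypos}\label{hyp}
The maps $\phi$, $\mu$ are smooth on $[0,\infty)\times(0,\infty)$, and for $x,y>0$:
\begin{enumerate}[label=\roman*.]
\item $\phi>0$, $\partial_y\phi>0$, and $x\mapsto x\phi(x,y)$ is increasing;
\item $\mu$ is positive, increasing in $x$ and non-increasing in $y$, the map $y\mapsto y\mu(x,y)$ is increasing, and $\mu(0,y)<1<\lim_{x\to\infty}\mu(x,y)$.
\end{enumerate}
\end{hypos}

Along any solution, $x$ is non-increasing and $\dot y/y\geq-1$, while $\dot y/y\leq R$ whenever $y\geq y_0$. Solutions are therefore positive and defined for all $t\geq0$.

\begin{definition}\label{defstrat}
A \emph{strategy} consists of a period $h>0$ and of a rule which, at each time $ih$, selects a measurable control on the step $[ih,(i+1)h)$ from the record of the measurements on $[0,ih]$, in such a way that \eqref{budget} holds. Its \emph{ratio} on a class is the supremum in \eqref{ratio}.
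\end{definition}

The period may be arbitrarily small, and no regularity is imposed on the rule. When we exhibit a rule, it is understood that $u$ is set to $0$ if the budget runs out. Until Section \ref{secyield}, the measurement is the exact state $(x,y)$.

\begin{rem}\label{remcausal}
If two models coincide on $\{x\geq\xi\}$, a strategy generates the same solution for both until $x$ first equals $\xi$, as one sees by induction on the steps. The lower bounds of Sections \ref{secKol} and \ref{secgrowth} use only this fact and \eqref{budget}. They hold as well for any well-posed causal feedback without sampling.
\end{rem}

Put
\[
a(x,y):=\frac{\mu(x,y)-1}{x\,\phi(x,y)} .
\]
Its positive part $a^+$ is non-increasing in $y$. When $x(\cdot)$ takes the value $\xi$, we write $y[\xi]$ for the value of $y$ at the first such time. The map $\xi\mapsto y[\xi]$ is right-continuous, and $y(t)=y[x(t)]$ whenever $\dot x(t)\neq0$. The clock form of \cite{MR} reads here as follows.

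\begin{lem}\label{lemclock}
For any control and any $t_1\leq t_2$, one has
\begin{equation}\label{clock}
\log\frac{y(t_2)}{y(t_1)}+U(t_2)-U(t_1)=\int_{x(t_2)}^{x(t_1)}a(\xi,y[\xi])\,d\xi .
\end{equation}
If the control is admissible, $\xi\leq x_0$, $\mu(\xi,v)>1$, and $y\leq v$ as long as $x>\xi$, then $x$ reaches $\xi$ in finite time.
\end{lem}

\begin{proof}
Both sides of \eqref{clock} equal $\int_{t_1}^{t_2}(1-u)(\mu-1)\,dt$. If $x$ stayed above $\xi$ forever, this integral over $[0,t]$ would be at least $(t-K)(\mu(\xi,v)-1)$ and at most $\log(v/y_0)+K$, which is impossible for large $t$.
\end{proof}

The next lemma bounds what any control can do above the optimal level.

\begin{lem}\label{lemcomp}
Let $v>V(M)$. For any control, admissible or not, such that $y(t_1)=v$ and $y\geq v$ on $[t_1,t_2]$, one has
\[
\log\frac{y(t_2)}v+U(t_2)-U(t_1)\leq K .
\]
\end{lem}

\begin{proof}
Let $x_1\geq x(t_1)$ be the value of $x$ when $y$ first equals $v$. By \eqref{clock}, the left-hand side is at most $\int_0^{x_1}a^+(\xi,v)\,d\xi$. It is then enough to prove $\int_{x_2}^{x_1}a(\xi,v)\,d\xi\leq K$ for every $x_2<x_1$ with $\mu(x_2,v)>1$. Note that $a$ is positive and non-increasing in $y$ on $[x_2,x_0]\times(0,v]$.

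Take an admissible solution $(x^*,y^*)$ with $y^*\leq v$. It reaches $x_2$ by Lemma \ref{lemclock}. Let $x_3$ be the least $\xi\in[x_1,x_0]$ such that $y[\xi]\leq y^*[\xi]$, which exists by right-continuity. Since $y[\xi]>y^*[\xi]$ on $[x_1,x_3)$, identity \eqref{clock} gives
\[
\log\frac v{y^*[x_3]}\leq\log\frac v{y[x_3]}\leq\int_{x_1}^{x_3}a(\xi,y[\xi])\,d\xi\leq\int_{x_1}^{x_3}a(\xi,y^*[\xi])\,d\xi .
\]
The same identity for $(x^*,y^*)$ then yields
\[
K\geq\int_{x_2}^{x_3}a(\xi,y^*[\xi])\,d\xi-\log\frac v{y^*[x_3]}\geq\int_{x_2}^{x_1}a(\xi,v)\,d\xi .\qedhere
\]
\end{proof}

We call \emph{growth law} a smooth function $\mu$ of $x\geq0$ alone, with $\mu(0)=0$, $\mu(x_0)=R$ and derivative $\mu_x>0$. Fix a smooth non-decreasing function $\theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\xi'<\xi\leq x_0$, the \emph{truncation} of $\mu$ between $\xi'$ and $\xi$ is the growth law
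\[
x\mapsto\mu(x)\Big(\frac1R+\Big(1-\frac1R\Big)\theta\Big(\frac{x-\xi'}{\xi-\xi'}\Big)\Big).
\]
It equals $\mu$ on $[\xi,\infty)$ and is at most $1$ on $[0,\xi']$.

A growth law and a yield $Y>0$ define the \emph{resource-consumer model}
\begin{equation}\label{rc}
\dot x=-\frac1Y(1-u)\mu(x)y,\qquad\dot y=\big((1-u)\mu(x)-1\big)y,
\end{equation}
which satisfies Hypotheses \ref{hyp}. Let $x_h$ be defined by $\mu(x_h)=1$, and put
\[
\psi:=\int_{x_h}^{x_0}\Big(1-\frac1\mu\Big)dx,\qquad p(\xi):=y_0+Y\int_\xi^{x_0}\Big(1-\frac1\mu\Big)dx .
\]
The maximum of $p$ is $P:=y_0+Y\psi$. We recall the value of the problem for these models (see \cite{Automatica,MR}).

\begin{lem}\label{lemrc}
For any control, the solution of \eqref{rc} satisfies
\begin{equation}\label{mass}
y(t)+\int_0^tuy\,d\tau=p(x(t))\leq P .
\end{equation}
If the control is admissible, the supremum over $t$ of this quantity is $P$. Moreover $V=\max\{y_0,P/(1+K)\}$.
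\end{lem}

\begin{proof}
Identity \eqref{mass} follows by differentiation. An admissible solution reaches every $\xi\in(x_h,x_0]$ by Lemma \ref{lemclock}. This gives the supremum, and hence $P\leq(1+K)\sup y$. Conversely, for $\bar y\in[y_0,P]$, apply $u=1-1/\mu(x)$ from the time when $y=\bar y$ to the time when $x=x_h$, and $u=0$ otherwise. The peak is $\bar y$, and the budget spent is $P/\bar y-1$ by \eqref{mass}.
\end{proof}

\section{The ceiling strategy}\label{secceil}

We replace the fixed level of the NSN strategy by a level that rises with the budget already spent.

\begin{definition}
Let $\Psi:[0,\infty)\to[y_0,\infty]$ be non-decreasing and $h>0$. The \emph{ceiling rule} applies $u=1$ on $[ih,(i+1)h)$ if $y(ih)\geq\Psi(U(ih))$, and $u=0$ otherwise. Steps of the first kind are called \emph{active}.
\end{definition}

This rule uses only sampled values of $y$. We say that $t>0$ is a \emph{record time} when $y(t)>y(t')$ for all $t'<t$.

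\begin{lem}\label{lemceil}
For any model, the ceiling rule has the following properties.
\begin{enumerate}
\item One has $y(t)\leq e^{Rh}\Psi(U(t))$ for all $t$.
\item If an active step begins at $\tau$ and $t>\tau$ is a record time, then $y\geq e^{-h}\Psi(U(\tau))$ on $[\tau,t]$.
\end{enumerate}
\end{lem}

\begin{proof}
1. On an active step, $y$ decreases and $\Psi(U)$ does not. Any other step begins with $y<\Psi(U)$, and $\dot y/y\leq R$ above this level. The claim follows by induction.

2. One has $\mu(x(t),y(t))\geq1$, since otherwise $y$ would decrease just before $t$. By monotonicity of $\mu$, one has $\mu\geq1$ along the solution on $[0,t]$. On this interval, $y$ can therefore decrease only during active steps. From $\tau$ on, such a step begins with $y\geq\Psi(U(\tau))$ and multiplies $y$ by $e^{-h}$.
\end{proof}

With a constant ceiling, one obtains a solution of the dual problem that needs no knowledge of the model.

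\begin{prop}\label{propdual}
Let $v>y_0$ and $\Psi\equiv e^{2h}v$. For every model, the ceiling rule ensures $y\leq e^{(R+2)h}v$. It satisfies \eqref{budget} for every budget $K$ for which $V(M)<v$.
\end{prop}

\begin{proof}
The first claim is Lemma \ref{lemceil}.1. Let $t_2$ be the end of an active step, and $t_1$ the first time when $y=v$. On active steps one has $y>v$, so $U(t_1)=0$. If $y$ fell below $v$ on $[t_1,t_2]$, it would decrease at a point where $y<v$ and $u=0$, hence where $\mu<1$. By monotonicity of $\mu$, it could never return to $v$, a contradiction. Lemma \ref{lemcomp} thus gives $U(t_2)\leq K$.
\end{proof}

\section{The case of unknown Kolmogorov dynamics}\label{secKol}

For $\Lambda>0$, let $\mathcal M_1$ be the class of all models with $V(M)\leq y_0e^\Lambda$.

\begin{prop}\label{propKol}
With exact measurements, one has $\mathcal C(\mathcal M_1)=e^{g^*}$, where
\[
g^*:=\min_{n\in\{1,2,\dots\}}\max\Big\{\frac\Lambda n,\;K\Big(1-\frac1n\Big)\Big\}.
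\]
\end{prop}

\begin{proof}
We write $\eta=\log(y/y_0)$.

\medskip
\emph{Upper bound.} Let $n$ attain the minimum. Choose $h$ such that $K/(nh)$ is an integer, put $\gamma=g^*+2h$, and consider the staircase
\[
\Psi(U)=y_0e^{j\gamma}\quad\text{for }\ \frac{(j-1)K}n\leq U<\frac{jK}n,\quad j=1,\dots,n,
\]
with $\Psi=\infty$ on $[K,\infty)$. The ceiling rule then satisfies \eqref{budget}. We claim that for every $M\in\mathcal M_1$,
\[
\sup_t\eta\leq\log(V(M)/y_0)+\gamma+(R+1)h .
\]
The upper bound follows by letting $h$ tend to $0$.

If the claim fails, there are a number $\nu$ and a record time $t$ with
\[
\log(V(M)/y_0)<\nu<\Lambda+h,\qquad\eta(t)>\nu+\gamma+(R+1)h .
\]
Let $j$ be the least integer with $j\gamma>\nu+h$. As $n\gamma\geq\Lambda+2h$, one has $1\leq j\leq n$. Moreover $\eta(t)>j\gamma+Rh$, so that $U(t)\geq jK/n$ by Lemma \ref{lemceil}.1. Some active step therefore begins at a time $\tau<t$ with $U(\tau)=(j-1)K/n$. By Lemma \ref{lemceil}.2, one has $\eta\geq j\gamma-h>\nu$ on $[\tau,t]$. The last time $t_1<t$ at which $\eta=\nu$ thus precedes $\tau$, and $U(t)-U(t_1)\geq K/n$. Lemma \ref{lemcomp} gives $\eta(t)-\nu\leq K-K/n\leq g^*$, a contradiction.

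\medskip
\emph{Lower bound.} Suppose that a strategy has ratio $e^g$ with $0\leq g<g^*$. Take $\gamma\in(g,g^*)$ and $n=\lceil\Lambda/\gamma\rceil$. Then $(n-1)\gamma<\Lambda$. Since $\Lambda/n<g^*$, one also has $K(1-1/n)\geq g^*>\gamma$. We can thus fix $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eps}
4\varepsilon<\gamma-g,\qquad(n-1)\gamma+3\varepsilon\leq\Lambda,\qquad K+n\gamma<nK\,\frac{1-\varepsilon}{1+\varepsilon}.
\end{equation}
We build $n$ successive stages. The $j$-th one is expensive below the level $\eta=j\gamma$ and almost free above it, but a strategy that does not know whether this stage is the last one cannot afford to go above that level.

Put $z=\log(x_0/x)$. Take a growth law $\mu$ with $\mu-1\geq(1-\varepsilon)(R-1)$ for $z\in[0,nK]$, and define
\begin{align*}
&\chi=1+\frac{nK}\varepsilon\sum_{i=1}^n\theta\Big(\frac{\eta-i\gamma+\varepsilon}\varepsilon\Big)\,\theta\Big(\frac{iK-z}\varepsilon\Big),\\
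&\phi=(R-1)\Big(1+\frac{\varepsilon y}{1+y}\Big)\chi .
\end{align*}
The function $\chi$ is smooth, non-decreasing in $x$ and $y$, and equal to $1$ for small $x$. Hence $\phi$ fulfills Hypothesis \ref{hyp}.i. For $j=1,\dots,n$, let $M_j=(\phi,\mu_j)$, where $\mu_j$ is the truncation of $\mu$ between $x_0e^{-jK-\varepsilon}$ and $x_0e^{-jK}$. For the model $M_j$, identity \eqref{clock} reads
\begin{equation}\label{clockz}
d(\eta+U)=b\,dz,\qquad b:=\frac{\mu_j-1}\phi\leq\frac1\chi\leq1 .
\end{equation}

Let us first bound $V(M_j)$. Apply $u=0$ until $z=(j-1)K$. When $j\geq2$, one has $b\leq\varepsilon/(nK)$ wherever $\eta\geq(j-1)\gamma$ and $z\leq(j-1)K-\varepsilon$. Thus $\eta\leq(j-1)\gamma+2\varepsilon$ during this phase, which ends in finite time by Lemma \ref{lemclock}. Apply then $u=1$ for a duration $K$. This leaves $z$ unchanged and lowers $\eta$ by $K$. Afterwards, with $u=0$, $\eta$ gains at most $K+\varepsilon$, because $b\leq0$ for $z\geq jK+\varepsilon$. Therefore
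\[
\log(V(M_j)/y_0)\leq(j-1)\gamma+3\varepsilon,
\]
and $M_j\in\mathcal M_1$ by \eqref{eps}.

Now run the strategy on $M_n$. Until $z$ first equals $jK$, the solution is also the one obtained for $M_j$ (Remark \ref{remcausal}). Until then, it satisfies
\[
\eta\leq(j-1)\gamma+3\varepsilon+g<j\gamma-\varepsilon .
\]
By Lemma \ref{lemclock}, $z$ reaches $nK$ at a first finite time $T$. Between the first passages at $z=(j-1)K$ and at $z=jK$, the terms of $\chi$ with $i\geq j$ vanish by the last inequality, and those with $i<j$ vanish because $z\geq iK$. Hence $\chi=1$ and $b\geq(1-\varepsilon)/(1+\varepsilon)$ on $[0,T]$. Integrating \eqref{clockz}, we get
\[
nK\,\frac{1-\varepsilon}{1+\varepsilon}\leq\eta(T)+U(T)\leq n\gamma+K,
\]
which contradicts \eqref{eps}.
\end{proof}

\begin{coro}
One has $g^*\geq K\Lambda/(K+\Lambda)$, with equality when $\Lambda/K$ is an integer. One has $\mathcal C(\mathcal M_1)=e^\Lambda$ if and only if $K\geq2\Lambda$.
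\end{coro}

\begin{proof}
The mean of $\Lambda/n$ and $K(1-1/n)$ with weights $K$ and $\Lambda$ is $K\Lambda/(K+\Lambda)$, and the two terms are equal for $n=1+\Lambda/K$. The maximum is $\Lambda$ for $n=1$, is $\max\{\Lambda,K\}/2$ for $n=2$, and is at least $K/2$ for all $n\geq2$.
\end{proof}

\begin{rem}
By Proposition \ref{propdual}, the ratio $e^\Lambda$ is approached by a constant ceiling placed just above $y_0e^\Lambda$. For $K\geq2\Lambda$, no identification procedure improves on this guarantee, although the measurements are exact.
\end{rem}

\section{The case of an unknown growth law}\label{secgrowth}

The conservation law \eqref{mass} excludes the previous construction, and the ratio becomes much smaller. Let $\mathcal M_2$ be the class of models \eqref{rc} with $Y=1$ and an arbitrary growth law. On this class the supremum of $P$ is $y_0+x_0(1-1/R)$. We define $\Lambda$ by
\[
y_0+x_0(1-1/R)=(1+K)\,y_0e^\Lambda
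\]
and assume $\Lambda>0$, so that $\sup V=y_0e^\Lambda$ by Lemma \ref{lemrc}. A \emph{randomized} strategy draws a strategy at random, in such a way that the control is jointly measurable, and is judged on its expected peak for each fixed model.

\begin{prop}\label{propgrowth}
With exact measurements, one has
\[
\mathcal C(\mathcal M_2)=1+\frac{K\Lambda}{1+K+\Lambda},
\]
and no randomized strategy has a smaller ratio.
\end{prop}

\begin{proof}
Put $\kappa=K/(1+\Lambda)$. The announced value is $C^*=(1+K)/(1+\kappa)$.

\medskip
\emph{Upper bound.} We use a threshold of the same shape as in \cite{Zhou},
\[
\Psi_0(U)=C^*y_0\exp\big((U/\kappa-1)^+\big),\qquad\Psi=e^{h+h/\kappa}\,\Psi_0 .
\]
With the ceiling $\Psi$, one has $y\geq\Psi_0(U)$ throughout every active step. At the end of such a step, \eqref{mass} gives $P\geq\Psi_0(U)+\int_0^U\Psi_0$, and the right-hand side equals $(1+\kappa)\Psi_0(U)$ when $U\geq\kappa$. Hence, at all times,
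\[
\Psi_0(U)\leq\max\Big\{C^*y_0,\frac P{1+\kappa}\Big\}=C^*V\leq C^*y_0e^\Lambda=\Psi_0(K).
\]
It follows that $U\leq K$ and, by Lemma \ref{lemceil}.1, that $y\leq e^{(R+1+1/\kappa)h}C^*V$. It remains to let $h$ tend to $0$.

\medskip
\emph{Lower bound.} Consider a randomized strategy with ratio $C$. We may assume $C<1+K$. Given $\ell\in(0,\Lambda)$, choose a growth law $\mu$ and $\xi_1>x_h$ with $p(\xi_1)=(1+K)y_0e^\ell$, and run the strategy on this model. Every realization reaches $\xi_1$ by Lemma \ref{lemclock}. For $\xi\in[\xi_1,x_0]$, the truncation of $\mu$ between $\xi-\varepsilon$ and $\xi$ has $P\leq p(\xi)+\varepsilon$ and produces the same $y[\xi]$. Letting $\varepsilon\to0$, and using $y[\xi]\leq p(\xi)$, we obtain
\[
\mathbb E\,y[\xi]\leq\Phi(p(\xi)),\qquad\Phi(q):=\min\Big\{q,\;C\max\Big\{y_0,\frac q{1+K}\Big\}\Big\}.
\]
Identity \eqref{clock}, with $a=(1-1/\mu)/y$, gives
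\[
K\geq\int_{\xi_1}^{x_0}\frac{1-1/\mu(\xi)}{y[\xi]}\,d\xi-\log\frac{y[\xi_1]}{y_0}.
\]
The functions $1/y$ and $-\log y$ are convex and decreasing, so Jensen's inequality yields
\[
K\geq\int_{y_0}^{p(\xi_1)}\frac{dq}{\Phi(q)}-\log\frac{\Phi(p(\xi_1))}{y_0}=\Big(\frac{1+K}C-1\Big)(1+\ell).
\]
As $\ell\to\Lambda$, this becomes $C\geq C^*$.
\end{proof}

\begin{rem}
When $V>y_0$, the guaranteed peak is $P/(1+\kappa)$ instead of $P/(1+K)$. Not knowing the growth law thus amounts to dividing the budget by $1+\Lambda$.
\end{rem}

\section{The case of an unknown yield}\label{secyield}

The two previous lower bounds rely on growth laws that drop abruptly. We show now that an unbounded loss persists for any fixed growth law, with one unknown parameter, as soon as the measurements are not exact.

Let the growth law $\mu$ be known, and let $\mathcal M_3$ be the family of models \eqref{rc} with
\[
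Y=NY_0,\qquad Y_0:=Ky_0/\psi,\qquad N\in[1,e^\Lambda].
\]
By Lemma \ref{lemrc}, the optimal peak is $V_N=y_0(1+NK)/(1+K)$. The variable $x$ is no longer measured. The strategy receives a signal $w$ which is only known to satisfy
\[
|\log w(t)-\log y(t)|\leq\delta,\qquad t\geq0 .
\]
We write $\mathcal C_\delta(\mathcal M_3)$ for \eqref{ratio}, the supremum being also taken over the measurement errors. Put
\[
B:=\frac{\psi R\,\mu_x(x_0)}{(R-1)^2},\qquad Q:=\frac{2\delta K}B,\qquad F(C):=\Lambda\Big(\sqrt{\frac QC}-1\Big)^++\frac KC .
\]
The function $F$ is decreasing, and the equation $F(c)=K$ has a unique root. It is $c=1$ when $Q\leq1$. When $Q>1$, it lies in $(1,Q)$ and is given by
\begin{equation}\label{croot}
\sqrt c=\frac{\Lambda\sqrt Q+\sqrt{\Lambda^2Q+4K(K+\Lambda)}}{2(K+\Lambda)} .
\end{equation}

\begin{prop}\label{propyield}
There exist $A,\delta_0>0$, depending only on $\mu$ and $x_0$, such that for all $\Lambda,K,\delta>0$,
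\begin{align*}
&\mathcal C_\delta(\mathcal M_3)\geq(1-A\delta)\,c&&\text{if }\delta\leq\delta_0,\\
&\mathcal C_\delta(\mathcal M_3)\leq\big(1+A\sqrt{\delta+1/K}\big)\,c&&\text{if }\delta+1/K\leq\delta_0 .
\end{align*}
\end{prop}

We first describe how the measurements reveal $N$. Dividing $y$ and $Y$ by $y_0$, we assume $y_0=1$, so that $V_N\leq N\leq(1+1/K)V_N$. The constants in $O(\cdot)$ depend only on $\mu$ and $x_0$. For a given control, define
\[
s(t)=(R-1)(t-U(t)),\qquad\hat y=e^{s-U},\qquad D(t)=\int_0^t(1-u)(R-\mu(x))\,d\tau .
\]
Then $y=\hat y\,e^{-D}$. The quantity $\hat y$ is what $y$ would be without depletion of the resource, and it is known to the controller. The functions $x$ and $D$ depend on $t$ only through $s$. The same holds for $y$ and $\hat y$, except for countably many values of $s$. A prime denotes $d/ds$. From \eqref{rc}, one gets
\begin{equation}\label{Dsecond}
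D'=\frac{R-\mu(x)}{R-1},\qquad D''=\frac{2\delta}{QN}\,\beta(x)\,y,\qquad\beta(x):=\frac{\mu(x)\mu_x(x)}{R\,\mu_x(x_0)} .
\end{equation}
Let $G$ be the solution of $G''=\hat y$ with $G(0)=G'(0)=0$. It is increasing in $s$, and is known to the controller too.

\begin{lem}\label{lemlin}
Let $\varepsilon\in(0,1]$. If $D\leq\varepsilon$ and $\delta y\leq\varepsilon QN$ on $[0,t]$, then on this interval
\[
x_0-x=O(\varepsilon),\qquad D=(1+O(\varepsilon))\,\frac{2\delta G}{QN}.
\]
\end{lem}

\begin{proof}
As $\beta$ is bounded on $[0,x_0]$, one has $0\leq D''=O(\varepsilon)$. Multiplying by $D'\geq0$ and integrating gives $(D')^2=O(\varepsilon D)=O(\varepsilon^2)$. Since $\mu_x$ has a positive minimum on $[0,x_0]$, the first equation in \eqref{Dsecond} gives $x_0-x=O(\varepsilon)$. Then $\beta(x)y=(1+O(\varepsilon))\hat y$, and we integrate the second equation twice.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{propyield}]
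Consider a strategy with ratio $C\geq1$. We may assume $C<c$, and hence $C<Q$.

\medskip
\emph{1. A signal that hides the depletion.} Feed the strategy with $w=e^{-\delta}\hat y$. Step by step, this defines an admissible control and functions $s$, $\hat y$, $G$, none of which depends on $N$. Let $x_N$, $y_N$, $D_N$ be generated by this control in the model $N$, and put
\[
T_N=\sup\{t\,;\;D_N(t)\leq2\delta\}.
\]
Since $w=y_Ne^{D_N-\delta}$, the signal is a legitimate measurement of $y_N$ on $[0,T_N]$. Therefore $y_N\leq CN\leq QN$ there, and Lemma \ref{lemlin} applies with $\varepsilon=2\delta$. For small $\delta$, it shows that $x_N$ stays above $(x_0+x_h)/2$ up to $T_N$, so that $T_N$ is finite by Lemma \ref{lemclock}. As $D_N(T_N)=2\delta$, there is a number $\lambda=1+O(\delta)$, independent of $N$ and with $\lambda\geq e^{2\delta}$, such that the function
\[
H:=\lambda G/Q
\]
satisfies $H(T_N)\geq N$. Consequently $H(t)\leq N$ implies $s(t)\leq s(T_N)$, then $D_N(t)\leq2\delta$, and then $t\leq T_N$. Let $T$ be the first time when $H=e^\Lambda$. For each $t\leq T$, we choose $N=\max\{1,H(t)\}$ and obtain
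\begin{equation}\label{slow}
\hat y(t)\leq e^{2\delta}y_N(t)\leq\lambda C\max\{1,H(t)\}.
\end{equation}

\emph{2. The budget spent before $T$.} Put $\rho=\lambda\sqrt{C/Q}$. We claim that
\begin{equation}\label{before}
U(T)\geq\Lambda(1/\rho-1)^+-\log\lambda .
\end{equation}
This is clear if $\rho\geq1$, so assume $\rho<1$. As $\hat y\leq e^s$, both $H$ and $H'$ are at most $\lambda C/Q\leq\rho^2$ for $s\leq s_1:=\log C$. In particular $s(T)>s_1$. By \eqref{slow}, one has $H''\leq\rho^2\max\{1,H\}$ up to $s(T)$. The function $e^{\rho(s-s_1)}-H$ and its derivative are positive at $s_1$, and this function is convex as long as it is positive. It thus stays positive up to $s(T)$, which gives $s(T)\geq\log C+\Lambda/\rho$. Since $U=s-\log\hat y$ and $\hat y(T)\leq\lambda Ce^\Lambda$, we get \eqref{before}.

\medskip
\emph{3. The budget needed after $T$.} Take $N=e^\Lambda$, with the above signal up to $T$ and exact measurements afterwards. At time $T$, the quantity \eqref{mass} is at most $1+Y(x_0-x(T))=1+O(\delta)NK$. Its supremum is $1+NK$. As $y\leq CN$, it can increase after $T$ by at most $CN(1+K-U(T))$. Hence
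\begin{equation}\label{after}
K-U(T)\geq(1-O(\delta))\frac KC-1 .
\end{equation}
Now $K/C\geq K/Q=B/(2\delta)$, so that $1+\log\lambda=O(\delta)K/C$. Adding \eqref{before} and \eqref{after}, we obtain
\[
K\geq\Lambda\Big(\sqrt{\frac Q{\lambda^2C}}-1\Big)^++(1-O(\delta))\frac KC\geq F\big((1+A\delta)C\big)
\]
for a suitable $A$ and small $\delta$. As $F$ is decreasing, $(1+A\delta)C\geq c$.
\end{proof}

The matching strategy lets $\hat y$ grow at about the largest exponential rate that \eqref{slow} allows.

\begin{proof}[Proof of the upper bound in Proposition \ref{propyield}]
Put $\varepsilon=\sqrt{\delta+1/K}$, which we assume small, $\rho=\min\{1,\sqrt{c/Q}\}$ and $h=\varepsilon\delta/R$. By considering the cases $Q\leq1$ and $Q>1$ separately, one checks that
\begin{equation}\label{rel}
\rho^2Q\leq c,\qquad\Lambda\Big(\frac1\rho-1\Big)=K-\frac Kc,\qquad\frac1\rho=O(\varepsilon^2)\frac Kc,\qquad\frac{\delta c}Q=O(\varepsilon^2).
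\end{equation}
The controller observes $d:=\log(\hat y/w)$, which satisfies $|d-D|\leq\delta$. With a constant control $u<1$, it can give $U'=u/((R-1)(1-u))$ any non-negative value, and then $\hat y'=(1-U')\hat y$. The rule has three phases.
\begin{enumerate}[label=\roman*.]
\item \emph{Search.} Apply $U'=0$ until $\hat y=c$, then $U'=1$ while $s$ increases by $2/\rho$, then $U'=1-\rho$. Interrupt this program at the first sampling time $T_1$ at which $d\geq(1+\varepsilon)\delta$.
\item \emph{Estimation.} Apply $U'=1$ until the first sampling time $T_2\geq T_1$ at which $d\geq\delta/\varepsilon$. Put $\hat N=2\varepsilon G(T_2)/Q$.
\item \emph{Plateau.} On each later step, apply $u=1$ if $w\geq\bar y:=(1+A_1\varepsilon)c\hat N$ at its beginning, and $u=0$ otherwise.
\end{enumerate}
The constant $A_1$ is chosen below. We analyze this rule without cutting it off, and check at the end that it satisfies \eqref{budget}.

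\medskip
\emph{1. The search.} During this phase, one has
\begin{equation}\label{ramp}
\hat y\leq\max\{c,\rho^2G\},\qquad\rho^2G\leq5\hat y .
\end{equation}
Indeed, on the first arc $G,G'\leq\hat y\leq c$. On the second arc $\hat y=c$, and at its end $\rho^2G\in[2c,5c]$ and $\rho G'\in[2c,3c]$. On the third arc, write $\hat y=ce^\sigma$, where $\sigma'=\rho$. Then $\rho^2G-\hat y$ is an affine function of $\sigma$, with initial value in $[c,4c]$ and slope in $[c,2c]$. It therefore lies between $0$ and $4\hat y$.

Since $\dot D\leq R$, the function $D$ gains at most $\varepsilon\delta$ per step, and $D\leq2(1+\varepsilon)\delta$ up to $T_1$. As long as $\hat y\leq2cN$, Lemma \ref{lemlin} applies thanks to \eqref{rel}, and gives $G\leq(1+O(\varepsilon))QN$. By \eqref{ramp} and \eqref{rel}, one then has
\begin{equation}\label{peak1}
\hat y\leq(1+O(\varepsilon))\,cN .
\end{equation}
Thus $\hat y$ never reaches $2cN$, and these bounds hold during the whole phase. As $G$ stays bounded, $T_1$ is finite. From $D(T_1)\geq\varepsilon\delta$ we get $G(T_1)\geq\varepsilon QN/3$, so that
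\begin{equation}\label{low1}
\hat y(T_1)\geq\varepsilon\rho^2QN/15 .
\end{equation}
On the third arc $dU=(1/\rho-1)\,d\sigma$ and $\sigma\leq\log(2N)$. Therefore
\[
U(T_1)\leq\frac2\rho+\Big(\frac1\rho-1\Big)(\Lambda+\log2).
\]

\emph{2. The estimation.} Here $\hat y$ is constant and $D\leq\delta/\varepsilon+2\delta\leq2\varepsilon$. Lemma \ref{lemlin} still applies, with $2\varepsilon$. Again $G$ stays bounded, and $T_2$ is finite. One has $|D(T_2)-\delta/\varepsilon|\leq2\delta$, and the lemma gives
\[
\hat N=(1+O(\varepsilon))N,\qquad G(T_2)\leq QN/\varepsilon .
\]
The budget spent in this phase equals the increase $\ell$ of $s$. Since $\hat y(T_1)\ell^2/2\leq G(T_2)$, inequality \eqref{low1} gives $\ell=O(1/(\varepsilon\rho))$. With \eqref{rel}, we obtain
\[
U(T_2)\leq\Lambda\Big(\frac1\rho-1\Big)+O\Big(\frac1{\varepsilon\rho}\Big)=K-(1-O(\varepsilon))\frac Kc .
\]

\emph{3. The plateau.} In this phase, $y\geq e^{-\delta-h}\bar y$ whenever $u=1$. By \eqref{mass}, the budget spent is at most
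\[
\frac{e^{\delta+h}(1+NK)}{\bar y}=\frac{1+O(\varepsilon)}{1+A_1\varepsilon}\,\frac Kc .
\]
None of the implied constants so far depends on $A_1$. If we fix $A_1$ large enough and then take $\varepsilon$ small, the total budget is at most $K$.

As in Lemma \ref{lemceil}.1, one has $y\leq\max\{y(T_2),e^{\delta+Rh}\bar y\}$ after $T_2$. Together with \eqref{peak1} and $y\leq\hat y$, this shows that $\sup y\leq(1+O(\varepsilon))cN\leq(1+O(\varepsilon))cV_N$.
\end{proof}

\begin{coro}\label{coroyield}
Let $\mu$ and $x_0$ be fixed.
\begin{enumerate}
\item If $\delta\to0$, $\delta K\to\infty$ and $2\delta\Lambda^2/(BK)\to L^2$ with $L\in[0,\infty]$, then
\[
\mathcal C_\delta(\mathcal M_3)\to\Big(\frac{L+\sqrt{L^2+4}}2\Big)^2 .
\]
In particular, when $\delta\to0$ and $\delta K\to\infty$, the ratio tends to $1$ if and only if $\delta\Lambda^2/K\to0$.
\item For each $\delta>0$, there is $\alpha>0$ such that for all $K,\Lambda>0$,
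\[
\mathcal C_\delta(\mathcal M_3)\geq\alpha\,\frac{K\Lambda^2}{(K+\Lambda)^2}.
\]
\end{enumerate}
\end{coro}

\begin{proof}
The equation $F(c)=K$ implies
\begin{equation}\label{clow}
\sqrt c\geq\frac{\Lambda\sqrt Q}{K+\Lambda}\geq\frac12\min\Big\{\sqrt Q,\frac{\Lambda\sqrt Q}K\Big\}.
\end{equation}
1. Here $\mathcal C_\delta(\mathcal M_3)/c\to1$, $Q\to\infty$ and $\Lambda\sqrt Q/K\to L$. If $L$ is finite, then $\Lambda/K\to0$ and we pass to the limit in \eqref{croot}. Otherwise $c\to\infty$ by \eqref{clow}. The last assertion follows by extracting subsequences.

2. As $\mathcal C_\delta(\mathcal M_3)$ is non-decreasing in $\delta$, we may assume $\delta\leq\min\{\delta_0,1/(2A)\}$. Then $\mathcal C_\delta(\mathcal M_3)\geq c/2$, and \eqref{clow} concludes.
\end{proof}

\begin{rem}
By Lemma \ref{lemrc}, the null control has ratio $1+K$ on $\mathcal M_3$. For fixed $\delta$ and $1\leq K\leq\Lambda$, no strategy improves on this ratio by more than a constant factor. In this range, one unknown parameter costs the same order as the unknown growth law of Proposition \ref{propgrowth}.
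\end{rem}

\begin{example}
In the SIR model, let $x$ be the susceptible fraction, with $x_0=1$, and let $y$ be the number of infected individuals. This is \eqref{rc} with $\mu(x)=Rx$, where $R$ is the reproduction number, $Y$ is the initial number of susceptibles, and $K$ is counted in infectious periods. An unknown reporting rate has the same effect as an unknown $Y$ \cite{Baek}. One finds
\[
\psi=\frac{R-1-\log R}R,\qquad B=\frac{R\,(R-1-\log R)}{(R-1)^2}.
\]
Suppose that $R$ is known exactly. In the regime of Corollary \ref{coroyield}.1, the optimal peak of \cite{Automatica} can be approached for all $Y$ only if $K$ is large compared with $\delta\Lambda^2$. For instance, $K=2\delta\Lambda^2/B$ gives the limit ratio $(3+\sqrt5)/2$.
\end{example}

\begin{example}
For the batch process with the Monod law $\mu(x)=\mu_mx/(k+x)$, one has $x_h=k/(\mu_m-1)$ and
\[
\psi=\Big(1-\frac1{\mu_m}\Big)\Big(x_0-x_h-x_h\log\frac{x_0}{x_h}\Big),\qquad B=\frac{\psi R^2k}{(R-1)^2\,x_0(k+x_0)} .
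\]
With this constant, Proposition \ref{propyield} and Corollary \ref{coroyield} give the price of an unknown yield coefficient when only the biomass is measured.
\end{example}

\end{document}
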